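# Memory Limits for Relative-Error Queries of the Forest Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The forest matrix $\Omega=(I+L)^{-1}$ measures proximity between the nodes of a network. Sun, Zhou and Zhang estimate its entries from a short list of spanning converging forests, with relative error on the diagonal and additive error elsewhere. We determine how much memory is needed to obtain relative error $\epsilon$ for every entry, on unweighted graphs with $n$ nodes and for $1/n\le\epsilon\le1/2$.

On undirected graphs, any data structure whose queries make $t\le c\sqrt{n/\epsilon}$ probes to the graph must store $\Omega(n^{3/2}\epsilon^{-1/2}(t+1)^{-3/2})$ bits. For polylogarithmic $t$, this is optimal in both $n$ and $\epsilon$ up to logarithmic factors: every undirected graph has a reweighted subgraph with $\widetilde O(n^{3/2}\epsilon^{-1/2})$ edges that preserves all entries within a factor $1\pm\epsilon$. For undirected graphs under insertions and deletions, we give a randomized sketch of $\widetilde O(n^{3/2}\epsilon^{-1})$ bits, assuming free random bits and updates fixed in advance. Both upper bounds concern memory and do not give fast queries.

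## 1 Introduction

The forest matrix $\Omega=(I+L)^{-1}$ of a graph with Laplacian $L$ appears in opinion dynamics, node ranking and graph signal processing. Its entry $\omega_{ij}$ is the probability that node $i$ has root $j$ in a uniform spanning converging forest [2]. The diagonal entries give centrality measures, and the off-diagonal entries describe how close two nodes are.

Sun, Zhou and Zhang [1] use this interpretation to answer entry queries in static and evolving graphs. Their algorithm SFQPlus keeps $l=O(\epsilon^{-2})$ forests for a constant failure probability, and a query makes $O(l)$ probes to the graph. Its error bound is relative for $\omega_{ii}$, but additive for $\omega_{ij}$ with $i\ne j$. Each row of $\Omega$ sums to one, so the answer $0$ meets the additive bound for all but $1/\epsilon$ entries of a row. To compare the proximities of typical pairs, one needs relative error.

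This leads us to ask whether a better estimator, or a different data structure, can extend the relative guarantee to all entries. The entries may be exponentially small, and it is not clear beforehand that they can be recovered from much less than the whole graph. Our results are as follows, for unweighted input graphs and $1/n\le\epsilon\le1/2$.

(i) We prove an unconditional trade-off between memory and probes on undirected graphs (Theorem 4.3). Polylogarithmically many probes require $\widetilde\Omega(n^{3/2}\epsilon^{-1/2})$ bits. For constant $\epsilon$, near-linear memory requires $\widetilde\Omega(n^{1/3})$ probes. On digraphs, polylogarithmically many probes require $\widetilde\Omega(n^2)$ bits (Proposition 4.4).

(ii) We show that the undirected memory bound is tight up to logarithmic factors. Every undirected graph has a reweighted subgraph with $\widetilde O(n^{3/2}\epsilon^{-1/2})$ edges that preserves all $n^2$ entries to relative error $\epsilon$ (Theorem 5.6). The guarantee persists when any further edges are added to both graphs.

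(iii) For undirected graphs under insertions and deletions, we give a sketch of $\widetilde O(n^{3/2}\epsilon^{-1})$ bits that never probes the graph (Theorem 6.6). The updates are fixed in advance, and random bits are not charged. In this model, for constant $\epsilon$, deletions leave the optimal exponent at $3/2$.

## 2 Related Work

We first discuss algorithms for the forest matrix, and then the work on graph compression that our proofs draw on.

The diagonal of $\Omega$ can be estimated with Laplacian solvers and spanning trees [4], or with sampled forests [5]. The closest work to ours is [1], which treats arbitrary entries and edge updates. Feng, Li and Peng [6] give local algorithms and probe lower bounds for solving $(I+L)z=b$ to additive error, without preprocessing. Farfan, Ghadiri and Yang [7] solve such systems to entrywise relative error in almost-linear time, given the entire graph. Jayaram et al. [8] prove update-time lower bounds for explicitly maintaining multiplicative approximations of PageRank. To our knowledge, the memory needed for relative-error forest queries has not been determined before.

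Spectral sparsifiers [9] and spectral sketches [10, 11] preserve quadratic forms in near-linear space. A spectral sparsifier controls $\omega_{ij}$ up to an additive error of order $\epsilon\sqrt{\omega_{ii}\omega_{jj}}$, which can greatly exceed $\omega_{ij}$.

Several of our tools are borrowed.

- Section 4 uses the standard method of guessing the stored bits and applying a direct product bound [12, 13].
- Section 5 uses expander decomposition [14] and the degree-preserving sampling along short cycles of Chu et al. [11]. Lemma 5.1 is a discrete form of the logarithmic energy estimate in Moser's proof of the Harnack inequality [15].
- Section 6 uses the sketch and the geometric subsampling of Kapralov et al. [16]. It applies them to random induced subgraphs, as Filtser, Kapralov and Nouri [17] do for spanners.

The new parts are the hard instances and the entrywise error analyses.

## 3 Preliminaries

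This section fixes the notation and the query model.

### 3.1 Graph and Laplacian Matrix

Let $\mathcal G=(V,E)$ have $n$ nodes, where $n$ is sufficiently large. Unless stated otherwise, graphs are simple, undirected and unweighted. We write $N(u)$ for the neighbors of $u$, $d_u$ for its degree, and $L$ for the Laplacian. For digraphs, $L$ uses out-degrees. Weighted graphs have nonnegative weights $w_{uv}$.

The *energy* of a function $f$ on a set of edges is the sum of $w_{uv}|f_u-f_v|^2$ over that set. The notations $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $\log n$. "With high probability" means with failure probability at most $n^{-c}$, for any prescribed constant $c$.

### 3.2 Forest Matrix

The matrix $\Omega=(\omega_{ij})$ is nonnegative and has row sums one. It is symmetric for undirected graphs, and $\omega_{ij}>0$ exactly when there is a path from $i$ to $j$. In an unweighted graph,

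$$\omega_{vv}\le \frac{2}{2+d_v}\qquad\text{and}\qquad \omega_{iv}\,\omega_{vj}\le\omega_{ij}\,\omega_{vv},\tag{1}$$

by [3] and [18], respectively.

We also use the Neumann series in the following form. For $P\subseteq V$ in an unweighted graph, the $(i,j)$ entry of $((I+L)_{PP})^{-1}$ is a sum over all walks from $i$ to $j$ inside $P$. The walk $v_0,\dots,v_k$ contributes $\prod_{s=0}^k(1+d_{v_s})^{-1}$.

### 3.3 Problem Statement

A *probe* asks for the degree of a node, for the presence of an edge, or for the $k$-th element of a sorted adjacency list. In digraphs, both directions may be probed.

An *$(r,t,\epsilon)$-scheme* preprocesses a graph into $r$ bits. Given $(i,j)$, it reads these bits and makes at most $t$ adaptive probes. With probability at least $9/10$, it returns a number in $[(1-\epsilon)\omega_{ij},(1+\epsilon)\omega_{ij}]$. Computation is unrestricted, and preprocessing and queries share free random bits.

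With $l$ forests, SFQPlus uses $r=O(ln\log n)$ and $t=O(l)$. Lower bounds for schemes also apply to evolving graphs, since any graph can be built by insertions.

## 4 Lower Bounds for Querying Entries with Relative Error

In this section, we hide many independent bits in a graph so that entry queries reveal them while probes rarely find them.

### 4.1 Blocks of Hidden Bits

**Lemma 4.1.** *An input consists of $\mu$ blocks of $T$ bits, with at most one $1$ in each block. Suppose that a randomized structure stores $r$ bits. Suppose also that it decides whether any given block contains a $1$, with probability at least $9/10$, after reading at most $t\le T/100$ input bits. Then $r\ge c\mu-2$ for an absolute constant $c>0$.*

*Proof.* Choose the blocks independently. Each is zero with probability $1/2$, and otherwise has a $1$ in a uniform position. By Markov's inequality and averaging, we can fix the random bits so that fewer than $\mu/4$ of the $\mu$ answers are wrong with probability at least $1/2$.

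Now fix any $r$-bit string as the memory, regardless of the input. Run all $\mu$ queries, stopping each after $t$ reads. Given the reads so far, the blocks remain independent. In a block where $k$ zeros and no $1$ have been seen, an unread bit equals $1$ with probability $1/(2T-k)\le1/T$. The number of ones found is therefore dominated by a binomial variable of mean $\mu t/T\le\mu/100$. It exceeds $\mu/10$ with probability $e^{-\Omega(\mu)}$.

At most $\mu/50$ blocks receive more than $T/2$ reads. Outside the exceptional event, at least $0.88\mu$ blocks thus show no $1$ and $k\le T/2$ zeros. Each of them contains a $1$ with conditional probability $(T-k)/(2T-k)\in[1/3,1/2]$. Their answers are independently wrong with probability at least $1/3$. Since $0.88/3>1/4$, Hoeffding's inequality applies.

Altogether, a fixed string gives fewer than $\mu/4$ errors with probability at most $2\cdot2^{-c\mu}$. A union bound over the strings gives $1/2\le2^{r+1-c\mu}$. $\square$

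### 4.2 Construction of the Hard Graphs

Let $\sigma\ge10$ be an integer, and suppose that $q=\lfloor n/(4\sigma+4)\rfloor\ge2$. Let $\Gamma$ be a $\Delta$-regular graph on $q$ points with $\Delta\ge1$. Put $D=\sigma\Delta$, and assume $100D\le n/2$.

Replace every point of $\Gamma$ by $\sigma$ *base nodes*, and every edge by a complete bipartite graph. Each resulting base edge carries a bit. The $\sigma^2$ bits belonging to one edge of $\Gamma$ form a block, which contains at most one $1$. The graph $\mathcal G$ has three parts.

1. **Core.** Each base node $x$ has a left copy $x^L$ and a right copy $x^R$. A base edge $xy$ with bit $0$ gives the edges $x^Ly^L$ and $x^Ry^R$. With bit $1$, it gives the *crossing edges* $x^Ly^R$ and $x^Ry^L$. Each point $a$ of $\Gamma$ thus gives two *groups* $a^L,a^R$ of $\sigma$ nodes.
2. **Ports.** Each group has one additional node, its port, adjacent to all its members.
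3. **Hubs.** There are $100D$ hubs, each adjacent to all core nodes.

The remaining nodes are isolated. The core $Y$ has $2q\sigma\ge n/4$ nodes.

Give $x^L$ and $x^R$ consecutive labels. Degrees do not depend on the bits, and changing a bit replaces elements of the sorted adjacency lists in place. Hence every probe can be answered by reading at most one bit.

**Lemma 4.2.** *Let $\gamma=1/(99D(1+\sigma))$. There is a number $\omega_0\in[0,4/n]$, independent of the bits, with the following property. Let $ab$ be an edge of $\Gamma$, and let $i,j$ be the ports of $a^L,b^R$. If the block of $ab$ contains a $1$, then $\omega_{ij}\ge\omega_0+0.94\gamma^2$. Otherwise, $\omega_{ij}\le\omega_0+0.04\gamma^2$.*

*Proof.* Let $P$ consist of the ports and the core, let $Z$ be the set of hubs, and put $R=((I+L)_{PP})^{-1}$. Block inversion gives

$$\Omega_{PP}=R+\kappa zz^\top,\qquad z=R\mathbf 1_Y,\qquad\kappa=\mathbf 1_Z^\top\Omega\mathbf 1_Z .$$

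Consider vectors that are constant on each of the three parts. Both $I+L$ and $(I+L)_{PP}$ preserve this form, and their action on such vectors does not depend on the bits. So $\kappa$ and $z$ do not depend on the bits either. The vector $z$ has one value $z_Y$ on the core, and the value $z_0=\sigma z_Y/(1+\sigma)$ on the ports.

Put $\omega_0=\kappa z_0^2$, so that $\omega_{ij}=\omega_0+R_{ij}$. Every $x\in Y$ has $\omega_{ix}\ge\kappa z_0z_Y\ge\omega_0$. Since row $i$ sums to one, $\omega_0\le1/|Y|\le4/n$.

The diagonal entry of $I+L$ at a core node is $2+101D\le102D$. If the block contains a $1$, there is a walk $i,x^L,y^R,j$. Therefore

$$R_{ij}\ge\big(102D(1+\sigma)\big)^{-2}\ge0.94\gamma^2 .$$

Suppose now that the block is zero. For a group $A$, put $G_A=\max_{x\in A}R_{ix}$ and $H_A=\max_{x\in A}R_{jx}$. Write $B\sim A$ for the $2\Delta$ groups whose points are adjacent in $\Gamma$ to the point of $A$.

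The equation for $Re_i$ at the port of $A$ bounds its value there by $G_A+\mathbb I_{\{A=a^L\}}/(1+\sigma)$. The equation at a node attaining $G_A$ then gives

$$(1+101D)\,G_A\le\frac{\mathbb I_{\{A=a^L\}}}{1+\sigma}+\sigma\sum_{B\sim A}G_B .$$

Summing over all groups gives $\sum_AG_A\le\gamma$. Summing over $A\ne a^L$ then gives $\sum_{A\ne a^L}G_A\le\gamma/50$. The same bounds hold for $H$, with $b^R$ in place of $a^L$.

Every walk from $i$ to $j$ inside $P$ uses a crossing edge. Split it at the first one. A left group and a right group are joined by at most one edge, and $a^L,b^R$ are not joined. Hence

$$R_{ij}\le\sum_{x^Ly^R\in E}R_{ix^L}R_{y^Rj}\le\sum_{(A,B)\ne(a^L,b^R)}G_AH_B\le\frac{2\gamma^2}{50}.\qquad\square$$

Lemma 4.2 explains the exponent $3/2$. For constant $\sigma$, a hidden edge contributes about $1/D^2$ on top of a background of at most $4/n$. It remains visible up to degrees $D\approx\sqrt{n/\epsilon}$, so about $nD$ bits can be hidden.

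### 4.3 Trade-off between Memory and Probes

**Theorem 4.3.** *Let $1/n\le\epsilon\le1/2$ and $t+1\le10^{-6}\sqrt{n/\epsilon}$. Every $(r,t,\epsilon)$-scheme for unweighted undirected graphs on $n$ nodes satisfies*

$$r=\Omega\!\left(\frac{n^{3/2}}{\sqrt\epsilon\,(t+1)^{3/2}}\right).$$

*Proof.* Take $\sigma=\lceil10\sqrt{t+1}\rceil$, and let $\Delta$ be the largest even integer not exceeding $\sqrt{n/\epsilon}/(500\sigma^2)$. The bound on $t$ gives $\Delta\ge2$. The inequality $\sqrt{n/\epsilon}\le n$ gives $\Delta<q$ and $100D\le n/2$. We may therefore take $\Gamma$ to be a $\Delta$-regular circulant graph.

We have $\gamma\ge1/(109\sigma^2\Delta)$, and hence $\gamma^2\ge21\epsilon/n$. It follows that

$$(1-\epsilon)(\omega_0+0.94\gamma^2)-(1+\epsilon)(\omega_0+0.04\gamma^2)\ge0.41\gamma^2-\frac{8\epsilon}{n}>0 .$$

By Lemma 4.2, comparing one answer with a fixed threshold decides whether a block contains a $1$. The query reads at most $t\le\sigma^2/100$ bits. Lemma 4.1 now applies with $\mu=q\Delta/2=\Omega(n^{3/2}\epsilon^{-1/2}\sigma^{-3})$. $\square$

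For constant $\epsilon$, Theorem 4.3 shows that $\widetilde O(n)$ bits force $\widetilde\Omega(n^{1/3})$ probes. It also shows that an estimator using $l$ forests and $O(l)$ probes needs $l=\widetilde\Omega(n^{1/5})$, however the forests are chosen. Thus no variance reduction within this framework can give relative error off the diagonal with a constant number of forests.

For digraphs, the usual encoding of bits by reachability gives a stronger bound.

**Proposition 4.4.** *For $\epsilon<1$ and $t\le n$, every $(r,t,\epsilon)$-scheme for unweighted digraphs has $r=\Omega(n^2/(t+1))$.*

*Proof.* Use the same $\sigma$ and $q$. Take $\Gamma$ to be a balanced complete bipartite graph, and omit the hubs. Direct the edges from the ports of the first side of $\Gamma$ to their groups, then to the groups of the second side, and then to their ports.

For $a$ on the first side and $b$ on the second, the entry from the port of $a^L$ to the port of $b^R$ is positive exactly when the block of $ab$ contains a $1$. Apply Lemma 4.1 with $\mu=\lfloor q^2/4\rfloor$. $\square$

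## 5 A Matching Sparsifier for Undirected Graphs

We now show that Theorem 4.3 is tight up to logarithmic factors when $t$ is polylogarithmic. The method repeatedly deletes half of the edges of many 4-cycles and doubles the weights of the other half.

### 5.1 Energy Inequalities for Columns of the Forest Matrix

In this subsection the graph may be weighted. Fix nodes $i,j$ in one component, and put $g=\Omega e_i$ and $h=\Omega e_j$. All sums are restricted to that component, where $g$ and $h$ are positive. Define

$$\eta_g(u,v)=\frac{(g_u-g_v)^2}{g_ug_v}.$$

Since $|\ln x|\le|\sqrt x-1/\sqrt x|$, we have $\ln^2(g_u/g_v)\le\eta_g(u,v)$.

**Lemma 5.1.** $\sum_{uv\in E}w_{uv}\,\eta_g(u,v)\le n$.

*Proof.* Divide the inequality $((I+L)g)_u\ge0$ by $g_u$ and sum over $u$. The identity matrix contributes at most $n$. An edge $uv$ contributes $w_{uv}(2-g_u/g_v-g_v/g_u)=-w_{uv}\eta_g(u,v)$. $\square$

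The next inequality has $\omega_{ij}$ itself on the right, which lets us handle very small entries.

**Lemma 5.2.** *Let $f$ be obtained by clipping $h$ to an interval $[s,s+x]$. Then*

$$\sum_{uv\in E}w_{uv}(g_u+g_v)(f_u-f_v)^2\le2x\,\omega_{ij}.$$

*Proof.* Define $\psi$ by $\psi(0)=0$ and $\psi'(y)=\min\{x,\max\{0,s+x-y\}\}$. The derivative is nonnegative, nonincreasing and $1$-Lipschitz. So for $y,z\ge0$,

$$y\psi'(y)\le\psi(y)\le xy,\qquad \psi(y)-\psi(z)\ge\psi'(y)(y-z)+\tfrac12\big(\psi'(y)-\psi'(z)\big)^2 .$$

Applying $\psi$ to each coordinate of $h$, we obtain

$$\big((I+L)\psi(h)\big)_u\ge\psi'(h_u)\big((I+L)h\big)_u+\tfrac12\sum_vw_{uv}(f_u-f_v)^2 .$$

The first term on the right is nonnegative. Multiply by $g_u$ and sum over $u$. The left side becomes $\psi(h_i)\le x\omega_{ij}$. $\square$

### 5.2 Reweighting along 4-Cycles

Given edge-disjoint 4-cycles, label the edges of each cycle alternately by $+1$ and $-1$. Let $M$ be the symmetric matrix of these labels, with zeros elsewhere. Its row sums are zero.

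**Lemma 5.3.** *The labels can be chosen so that $\|M\|\le20\sqrt n$ and, for all vectors $a,b$,*

$$|a^\top Mb|\le O(\log n)\big(\|a\|_2\|b\|_1+\|a\|_1\|b\|_2\big).\tag{2}$$

*Proof.* Choose one of the two labelings of each cycle independently and uniformly. For fixed $a,b$, a cycle contributes a random sign times a sum of eight terms $\pm a_ub_v$. Different cycles use different ordered pairs $(u,v)$. The squared contributions therefore sum to at most $8\|a\|_2^2\|b\|_2^2$, and Hoeffding's inequality gives

$$\mathbb P\big(|a^\top Mb|>y\|a\|_2\|b\|_2\big)\le2e^{-y^2/16}.$$

Apply this with $y=10\sqrt n$ to all pairs from a $1/4$-net of the unit sphere of size at most $9^n$. Apply it also with $y=8\sqrt{(|S|+|T|)\ln n}$ to the indicators of all nonempty sets $S,T$. With positive probability, all these bounds hold. They give $\|M\|\le20\sqrt n$ and

$$|\mathbf 1_S^\top M\mathbf 1_T|\le8\sqrt{\ln n}\,\big(|S|^{1/2}|T|+|S||T|^{1/2}\big).$$

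For $a\ge0$, let $S_x=\{u:a_u>x\}$, and let $a_{(k)}$ be the $k$-th largest coordinate. Then $a=\int_0^\infty\mathbf 1_{S_x}dx$ and $\int_0^\infty|S_x|dx=\|a\|_1$. Moreover,

$$\int_0^\infty|S_x|^{1/2}dx=\sum_ka_{(k)}\big(\sqrt k-\sqrt{k-1}\big)\le\|a\|_2\sqrt{1+\ln n}.$$

Integrating the bound for sets proves (2) for nonnegative vectors. Splitting into positive and negative parts gives the general case. $\square$

A *$\lambda$-cluster* is a simple unweighted graph whose Laplacian has second smallest eigenvalue at least $\lambda$. It has at least $\lambda$ nodes. The following lemma is the main step of the upper bound.

**Lemma 5.4.** *Let a weighted graph on $n$ nodes contain node-disjoint $\lambda$-clusters, where $\lambda\ge40\sqrt n$. Suppose that every cluster edge has weight at least $w\ge1$ in this graph. Let $M$ be given by Lemma 5.3 for a family of 4-cycles inside the clusters. Then adding $wM$ to the adjacency matrix multiplies every entry of $\Omega$ by a factor $\exp(\pm O(n\lambda^{-2}\log^2n))$.*

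*Proof.* Add $\theta wM$ for $\theta\in[0,1]$, and let $\Omega,g,h$ refer to the graph at time $\theta$.

Give each cluster edge the auxiliary weight $c_{uv}=1+\theta M_{uv}\in[0,2]$. Its actual weight is at least $wc_{uv}$. Since $\|M\|\le\lambda/2$, each cluster $X$ has second Laplacian eigenvalue at least $\lambda/2$ under the weights $c$. In particular, the components of the graph do not change, and zero entries remain zero. Also, if $f$ vanishes on at least half of the nodes of $X$, then

$$\sum_{uv\in E(X)}c_{uv}(f_u-f_v)^2\ge\frac\lambda4\sum_{u\in X}f_u^2 .\tag{3}$$

Fix $i,j$ in one component, and consider the clusters in that component. For such a cluster $X$, let $\bar g,\bar h$ be medians of $g,h$ on $X$. Let $a_X=g-\bar g$ and $b_X=h-\bar h$ on $X$, extended by zero. Since $M$ has zero row sums,

$$\frac{d}{d\theta}\omega_{ij}=w\,g^\top Mh=w\sum_Xa_X^\top Mb_X .\tag{4}$$

Put $Q_X(g)=\lambda^{-1}\sum_{uv\in E(X)}c_{uv}\eta_g(u,v)$. By Lemma 5.1, $\sum_XQ_X(g)\le n/\lambda$.

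*Bound on $\|a_X\|_2$.* Write $Q=Q_X(g)$. Applying (3) to the positive and negative parts of $\ln(g/\bar g)$ gives

$$\sum_{u\in X}\ln^2(g_u/\bar g)\le4Q.$$

Hence the set $B=\{u\in X:g_u\notin[\bar g/2,2\bar g]\}$ has size at most $9Q\le9n/\lambda\le\lambda/16$.

We have $|y-1|\le3|\ln y|$ for $0<y\le4$. So the coordinates of $a_X$ with $g_u\le4\bar g$ have Euclidean norm at most $6\bar g\sqrt Q$.

Now let $g_u>4\bar g$. By (3), the edges at $u$ have total $c$-weight at least $\lambda/4$, of which at most $2|B|\le\lambda/8$ goes to $B$. Each edge from $u$ to a node $v\in X\setminus B$ has $\eta_g(u,v)\ge g_u/(8\bar g)$. These values $g_u$ therefore sum to at most $64\bar gQ$. Combining the two parts,

$$\|a_X\|_2\le70\,\bar g\,(1+Q_X(g)).\tag{5}$$

*Bound on $\|b_X\|_1$.* For $x>0$, let $f$ be $h-\bar h$ clipped to $[0,x]$. The cluster edges inside $B$ contribute at most

$$2|B|\sum_{u\in X}f_u^2\le\frac\lambda8\sum_{u\in X}f_u^2$$

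to the left side of (3). Every other cluster edge has $g_u+g_v\ge\bar g/2$. Lemma 5.2 now gives

$$w\cdot\frac{\bar g}{2}\cdot\frac\lambda8\cdot x^2\,\big|\{u\in X:h_u-\bar h\ge x\}\big|\le2x\,\omega_{ij}.$$

Clipping to $[-x,0]$ gives the same bound for the lower tail. So the $k$-th largest coordinate of $|b_X|$ is at most $64\omega_{ij}/(w\lambda\bar gk)$, and

$$\|b_X\|_1\le\frac{64(1+\ln n)\,\omega_{ij}}{w\lambda\bar g}.\tag{6}$$

The factor $\bar g$ cancels in the product of (5) and (6). Both bounds also hold with $g$ and $h$ exchanged. There are at most $n/\lambda$ clusters, so (2) and (4) give

$$\left|\frac d{d\theta}\ln\omega_{ij}\right|\le O\!\left(\frac{\log^2n}{\lambda}\right)\sum_X\big(1+Q_X(g)+Q_X(h)\big)=O\!\left(\frac{n\log^2n}{\lambda^2}\right).$$

Integrating over $\theta$ proves the lemma. $\square$

### 5.3 Sparsification Algorithm

The clusters come from a standard decomposition, whose proof we include.

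**Lemma 5.5.** *A graph with $n$ nodes and $m\ge1$ edges contains node-disjoint $\lambda$-clusters with $\lambda=\Omega(m/(n\log^2n))$ that cover at least $m/2$ edges.*

*Proof.* Put $\varphi=1/(16\log_2n)$. The volume of a node set is the sum of its current degrees. Apply the following operations while either is possible.

- Remove a node of degree below $m/(4n)$.
- If a set $S$ has at most half the volume of its component, and fewer than $\varphi\,\mathrm{vol}(S)$ edges leave it, remove those edges.

The first operation removes at most $m/4$ edges in total. For the second, charge $\varphi$ to each edge end in $S$. Whenever an edge end is charged, the volume of its component at least halves, so it is charged at most $2\log_2n$ times. Thus the second operation also removes at most $m/4$ edges.

By Cheeger's inequality, each remaining component has normalized spectral gap at least $\varphi^2/2$. Its minimum degree is at least $m/(4n)$, so its second Laplacian eigenvalue is at least $\varphi^2m/(8n)$. $\square$

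**Algorithm 1: ForestSparsify$(\mathcal G,\epsilon)$**

1. Set $\mathcal H\leftarrow\mathcal G$ and $m_0\leftarrow Cn^{3/2}\epsilon^{-1/2}\log^4n$, for a large constant $C$.
2. For $w=1,2,4,\dots$ up to $n^2$, repeat the following round while more than $m_0$ edges have weight $w$:
   - Apply Lemma 5.5 to the edges of weight $w$.
   - Choose a maximal family of edge-disjoint 4-cycles in the clusters.
   - Choose $M$ by Lemma 5.3, and add $wM$ to the adjacency matrix of $\mathcal H$.
3. Return $\mathcal H$.

**Theorem 5.6.** *Let $\mathcal G$ be an unweighted undirected graph, and let $0<\epsilon\le1/2$. Algorithm 1 returns a subgraph $\mathcal H$ with $O(n^{3/2}\epsilon^{-1/2}\log^5n)$ edges, whose weights are powers of two at most $n^2$. For every weighted undirected graph $\mathcal K$ on the same nodes, and all $i,j$,*

$$(1-\epsilon)\,\omega_{ij}(\mathcal G+\mathcal K)\le\omega_{ij}(\mathcal H+\mathcal K)\le(1+\epsilon)\,\omega_{ij}(\mathcal G+\mathcal K).$$

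*Proof.* Consider a round with $m>m_0$ edges of weight $w$. A graph without 4-cycles has at most $n^{3/2}$ edges, so the chosen cycles cover at least $m/2-n^{3/2}\ge m/4$ edges. Each covered edge is deleted or receives weight $2w$. At most $3m/4$ edges of weight $w$ remain.

The total weight is preserved, so no weight exceeds $n^2$. At the end, each of the $O(\log n)$ weight classes has at most $m_0$ edges.

For large $C$, every round has $\lambda\ge40\sqrt n$. Apply Lemma 5.4 to the current graph $\mathcal H+\mathcal K$. The round changes the logarithm of each positive entry by $O(n^3m^{-2}\log^6n)$. For fixed $w$, these errors are dominated by a geometric series. The total change is therefore $O(n^3m_0^{-2}\log^7n)\le\epsilon/2$, which gives the claim. $\square$

Storing $\mathcal H$ takes $O(\log n)$ bits per edge, and queries need no probes. Together with Theorem 4.3, this determines the optimal memory.

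**Corollary 5.7.** *Let $1/n\le\epsilon\le1/2$, and let $t$ be at most polylogarithmic in $n$. The least $r$ for which an $(r,t,\epsilon)$-scheme exists for unweighted undirected graphs is $\widetilde\Theta(n^{3/2}\epsilon^{-1/2})$.*

## 6 A Sketch of the Forest Matrix for Evolving Graphs

Theorem 5.6 allows later insertions, provided that they are recorded. It does not handle deletions, which can make a discarded edge important. In this section, we identify edges that can be sampled independently, and then carry out the sampling with linear sketches.

### 6.1 Sampling Supported Edges

An edge $e$ is *$m$-supported* if the following holds for each orientation $(u,v)$ of $e$, and for each column $g$ of $\Omega$ that is positive on $e$. There is $s>0$ such that

- at least $m$ neighbors $x$ of $v$ have $g_x\ge s$, and
- at least $m$ neighbors $x$ of $u$ have $g_x\le2s$.

In particular, both ends of $e$ have degree at least $m$. Throughout this section, $\tau=\lceil C\sqrt n\,\epsilon^{-1}\ln n\rceil$ for a large constant $C$.

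**Lemma 6.1** (Freedman [19]). *Let $(X_k)$ be a martingale with $X_0=0$. Suppose that its increments are at most $B$ in absolute value, and that its conditional variances sum to at most $W$. Then*

$$\mathbb P\big(\max_k|X_k|\ge x\big)\le2\exp\!\left(-\frac{x^2}{2W+2Bx/3}\right).$$

**Lemma 6.2.** *Let $\epsilon\le1/2$. Suppose that each edge has a probability $p_e\in\{1,\frac12,\frac14,\dots\}$, and that $e$ is $(\tau/p_e)$-supported whenever $p_e<1$. Keep each edge independently with probability $p_e$, and give it weight $1/p_e$. With high probability, all entries of $\Omega$ are preserved within a factor $1\pm\epsilon$.*

*Proof.* Zero entries remain zero. Fix $i,j$ with $\omega_{ij}>0$, and let $g,h$ be the corresponding columns for the original graph. For an edge $e=uv$ of their component with $p_e<1$, put

$$m_e=\frac{\tau}{p_e}\ge2\tau,\qquad y_e=\frac{\max(g_u,g_v)\max(h_u,h_v)}{\omega_{ij}} .$$

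*Bounds in the original graph.* We have $\sum_{x\in N(v)}g_x\le(1+d_v)g_v$, and likewise for $h$. Together with (1), this gives, for every node $v$,

$$h_v\sum_{x\in N(v)}g_x\le2\omega_{ij},\qquad g_v\sum_{x\in N(v)}h_x\le2\omega_{ij}.\tag{7}$$

Call $e$ *steep* if $y_e>8/m_e$. By (1), $g_xh_x\le2\omega_{ij}/m_e$ at each end $x$ of $e$. So a steep edge has an orientation $(u,v)$ with $y_e=g_uh_v/\omega_{ij}$. Assign the edge to $u$, and take $s$ from the definition of support.

By (7), $sh_v\le2\omega_{ij}/m_e$, and hence $g_u>4s$. Let $\mathcal E_u$ be the sum of $\eta_g(u,x)$ over the neighbors $x$ with $g_x<g_u$. Lemma 5.1 gives $\sum_u\mathcal E_u\le n$. At least $m_e$ of these neighbors have $g_x\le2s$, and each contributes at least $g_u/(8s)$. Thus

$$\mathcal E_u\ge\frac{m_eg_u}{8s}\ge\tau,\qquad y_e\le\frac{16\mathcal E_u}{m_e^2}.$$

Steep edges are therefore assigned to at most $n/\tau$ nodes. By (7), the values $y_e$ assigned to any one node sum to at most $2$.

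Let $x_e\in[0,1]$ be any numbers with $\sum_ex_e\le n$. Treating steep and other edges separately, we obtain

$$\frac{y_e}{p_e}\le\frac8\tau+\frac{16n}{\tau^2},\qquad\sum_ex_ey_e\le\frac{8n}\tau+\frac{2n}\tau,\qquad\sum_e\frac{x_e^2y_e^2}{p_e}\le\frac{64n}{\tau^2}+\frac{32n}{\tau^2}.\tag{8}$$

*The sampling process.* Process the edges with $p_e<1$ in uniformly random order. Stop as soon as any entry has relative error greater than $\epsilon$. Before stopping, let $\Omega',g',h'$ refer to the current graph.

Processing $e=uv$ changes its weight from $1$ to $1+\xi$, where $\xi\ge-1$, $|\xi|\le1/p_e$, $\mathbb E\xi=0$ and $\mathbb E\xi^2\le1/p_e$. By the Sherman–Morrison formula, $\omega'_{ij}$ changes by

$$\zeta\,(g'_u-g'_v)(h'_u-h'_v),\qquad\zeta=\frac{-\xi}{1+\xi\rho}=-\xi+\frac{\xi^2\rho}{1+\xi\rho},$$

where $\rho=\omega'_{uu}+\omega'_{vv}-2\omega'_{uv}$. By (1) and the stopping rule, $0\le\rho\le6p_e/\tau\le1/4$. Consequently,

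$$|\zeta|\le2/p_e,\qquad|\mathbb E\zeta|\le8/\tau,\qquad\mathbb E\zeta^2\le2/p_e .\tag{9}$$

Edges outside the component of $i$ cause no change. For an unprocessed edge inside it, set

$$x_e=\frac{|g'_u-g'_v|}{\max(g'_u,g'_v)}\cdot\frac{|h'_u-h'_v|}{\max(h'_u,h'_v)}\in[0,1].$$

These edges still have weight one. Lemma 5.1 for the current graph and the Cauchy–Schwarz inequality give $\sum_ex_e\le n$. The stopping rule also gives $|(g'_u-g'_v)(h'_u-h'_v)|\le\frac94x_ey_e\omega_{ij}$.

Suppose that $k$ edges remain, so that each is processed next with probability $1/k$. By (8) and (9), the next increment of $\omega'_{ij}/\omega_{ij}$ has absolute value

$$O(1/\tau+n/\tau^2)=O\big(\epsilon/(C\ln n)\big).$$

Its conditional mean, in absolute value, and its conditional second moment are both $O(n/(k\tau^2))$. Summing over $k$ bounds both the total drift and the total conditional variance by

$$O(n\tau^{-2}\ln n)=O\big(\epsilon^2/(C^2\ln n)\big).$$

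The drift is at most $\epsilon/2$. By Lemma 6.1, the martingale part reaches $\epsilon/2$ in absolute value with probability $n^{-\Omega(C)}$. A union bound over all pairs $(i,j)$ shows that, with high probability, the stopping rule is never triggered. $\square$

Support is defined through $\Omega$, which the sketch does not know. The following lemma gives a certificate for unsupported edges that we will detect through effective resistances.

**Lemma 6.3.** *If $e=uv$ is not $m$-supported, there is $f:V\to[0,1]$ with $|f_u-f_v|=1$ and the following energy bounds. Its energy is at most $2m$ on the edges sharing exactly one end with $e$, and at most $3n$ on the edges disjoint from $e$.*

*Proof.* Take a column $g$ and an orientation $(u,v)$ for which the definition fails. If $d_v<m$, let $f$ be the indicator of $v$.

Otherwise, let $s$ be the $m$-th largest value of $g$ on $N(v)$. Fewer than $m$ neighbors of $v$ have value above $s$. Since the definition fails, fewer than $m$ neighbors of $u$ have value at most $2s$.

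Set $f_u=1$ and $f_v=0$. At the other nodes of the component, let $f_x$ be $\log_2(g_x/s)$ clipped to $[0,1]$. Set $f=0$ outside the component. Apart from $e$, fewer than $m$ edges at each of $u$ and $v$ have nonzero energy. By Lemma 5.1, the remaining edges have energy at most $n/\ln^22\le3n$. $\square$

### 6.2 Edge Insertion and Deletion

A *spectral sparsifier* of a graph $\mathcal B$ will mean a reweighted subgraph in which every function has between $1/2$ and $3/2$ times its energy in $\mathcal B$.

**Lemma 6.4** (Kapralov et al. [16, Theorem 1]). *An unweighted graph on $N$ nodes has a randomized linear sketch of $\widetilde O(N)$ bits, maintained under edge insertions and deletions, from which a spectral sparsifier can be recovered in polynomial time with high probability.*

We use this result as a black box. The next observation identifies edges that every spectral sparsifier must keep.

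**Lemma 6.5.** *Let $e=uv$ be an edge of an unweighted graph $\mathcal B$. Suppose that $|f_u-f_v|=1$, and that $f$ has energy at most $1/10$ on the other edges. Then every spectral sparsifier of $\mathcal B$ contains $e$.*

*Proof.* Put $z_x=(\cos2\pi f_x,\sin2\pi f_x)$, so that $z_u=z_v$. Every other edge $xy$ has $|f_x-f_y|\le1/2$, and therefore

$$4|f_x-f_y|\le\|z_x-z_y\|\le2\pi|f_x-f_y|.$$

Apply the spectral bound to both coordinates of $z$. In a sparsifier without $e$, the energy of $f$ would be at most $\frac1{16}\cdot\frac32\cdot\frac{4\pi^2}{10}<\frac12$. This is impossible, since its energy in $\mathcal B$ is at least one. $\square$

In the algorithm below, put $q=\lceil\sqrt n\rceil$, $\alpha=q/(16000\tau)$ and $K=\lceil C\alpha^{-1}\ln n\rceil$. All random choices, including those inside the sketches, are independent.

**Algorithm 2: ForestSketch$(\epsilon)$**

*Initialization.*

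1. Draw $\lceil C\ln n\rceil$ partitions of $V$, each assigning every node uniformly to one of $q$ classes. A *piece* is the subgraph induced by two classes, possibly equal, of one partition.
2. Keep a sketch from Lemma 6.4 for every piece.
3. Draw a uniform number $U_e\in[0,1]$ for every pair of nodes.
4. For each piece and each integer $0\le k\le\log_2n$, keep sketches of $K$ random subgraphs. Each retains every edge of the piece with $U_e\le2^{-k}$ independently with probability $\alpha$. These choices are fixed in advance for every pair of nodes.

*Update.* Pass the insertion or deletion to every sketch whose subgraph includes that pair.

*Query.*

1. Recover a spectral sparsifier from every sketch.
2. A pair $e$ determines one piece in each partition. Let $\varrho_e$ be the largest effective resistance between its ends in the sparsifiers of these pieces.
3. Let $p_e$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ that is at least $\min\{1,100\varrho_e\tau/q\}$.
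4. Let $\mathcal H$ consist of the recovered edges with $U_e\le p_e$, with weights $1/p_e$. Answer from the forest matrix of $\mathcal H$.

**Theorem 6.6.** *Let $1/n\le\epsilon\le1/2$. Suppose that an unweighted undirected graph undergoes insertions and deletions chosen independently of the algorithm's random bits. Algorithm 2 stores $\widetilde O(n^{3/2}\epsilon^{-1})$ bits, apart from its read-only random bits. At any fixed time, with high probability, it returns all entries of the current forest matrix within a factor $1\pm\epsilon$.*

*Proof.* With high probability, every class has at most $2q$ nodes; otherwise the algorithm reports failure. Pad each piece to $4q$ nodes. There are $\widetilde O(q^2K)$ sketches of $\widetilde O(q)$ bits each, for a total of $\widetilde O(n\tau)$ bits.

The number of sketches is polynomial in $q$, so all of them succeed with high probability. An effective resistance $R_{\rm eff}$ in a piece is then estimated within $[\frac23R_{\rm eff},2R_{\rm eff}]$. Since $R_{\rm eff}\ge1/n$, every $p_e$ is at least $1/n$. Recall that $1/R_{\rm eff}$ is the least energy of a function whose values at the two nodes differ by one.

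*The probabilities satisfy Lemma 6.2.* Fix an edge $e$ and an integer $1\le k\le\log_2n$. Suppose that $e$ is not $m$-supported for $m=2^k\tau$, and take $f$ from Lemma 6.3.

In one partition, every other node joins the piece of $e$ independently with probability at most $2/q$, given the classes of the ends of $e$. The expected energy of $f$ in that piece is at most

$$1+2m\cdot\frac2q+3n\cdot\frac4{q^2}\le\frac{17m}{q}.$$

With probability at least $1/2$, the resistance between the ends of $e$ in the piece is therefore at least $q/(34m)$. With high probability this happens in some partition, and then $\varrho_e\ge q/(51m)$. It follows that $p_e>2^{-k}$. By a union bound, every edge with $p_e<1$ is $(\tau/p_e)$-supported.

*Every sampled edge is recovered.* Condition on the partitions and on the sketches of initialization step 2. This fixes the probabilities $p_e$ and leaves the numbers $U_e$ independent.

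Let $e$ be an edge with $U_e\le p_e=2^{-k}$. Since $p_e<200\varrho_e\tau/q$, some piece containing $e$ has resistance at least $p_eq/(400\tau)$ between its ends. On that piece, take $f$ with values in $[0,1]$, with difference one across $e$, and with energy at most $400\tau/(qp_e)$.

Consider the energy of $f$ on the edges $e'\ne e$ with $U_{e'}\le2^{-k}$. It is a sum of independent terms in $[0,1]$, with mean at most $400\tau/q$. Since $\tau/q\ge C\ln n$, the Chernoff bound shows that it is at most $800\tau/q$ with high probability.

Given this event, in each of the $K$ subgraphs the expected energy outside $e$ is at most $800\alpha\tau/q=1/20$. So with probability at least $\alpha/2$, the subgraph contains $e$ and has energy at most $1/10$ elsewhere. With high probability this occurs for one of the $K$ subgraphs, and Lemma 6.5 shows that $e$ is recovered.

Sparsifiers are subgraphs, so no nonedge is recovered. With high probability, $\mathcal H$ is therefore exactly the sample $\{e\in E:U_e\le p_e\}$ with weights $1/p_e$. Lemma 6.2 completes the proof. $\square$

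A union bound extends Theorem 6.6 to polynomially many query times. Theorem 4.3 also permits free random bits, so the size of the sketch is optimal up to logarithmic factors for every constant $\epsilon\le1/2$.

## 7 Conclusions

We studied how far the guarantee of forest-list estimators can be extended from the diagonal to the whole forest matrix. On unweighted undirected graphs, with $1/n\le\epsilon\le1/2$ and polylogarithmically many probes, relative error $\epsilon$ costs $\widetilde\Theta(n^{3/2}\epsilon^{-1/2})$ bits. On digraphs it costs $\widetilde\Theta(n^2)$ bits. For constant $\epsilon$, with free random bits, the undirected bound is unchanged under insertions and deletions fixed in advance.

Two gaps remain. Under deletions, our upper and lower bounds differ by a factor $\epsilon^{-1/2}$. For polynomially many probes, we do not know whether the dependence on $t$ in Theorem 4.3 is optimal.
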